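# Which Convex Shapes Have Small Core Sets for Minimum Volume Enclosure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider enclosing a finite set in $\mathbb R^d$ by an affine image of a fixed convex body $K$ of least volume. Approximation factors refer to the $d$th root of the volume. If $K$ is a ball, then $O(d/\epsilon)$ of the points determine the optimum within a factor $1+\epsilon$. We prove that this property forces $K$ to be close in volume to an ellipsoid. Namely, if $\epsilon\le1$ and every input has a $(1+\epsilon)$-core set of size at most $e^{\sqrt d}$, then the volume ratio of $K$ is $1+O((\epsilon+d^{-1/5})^{1/42})$.

We then treat the unit balls of norms that are invariant under permutations and sign changes of the coordinates. For these bodies, core sets of polynomial size with a polylogarithmic factor exist if and only if the cotype 2 constant of the norm is polylogarithmic. In that case $d\log^{O(1)}d$ points suffice. Up to logarithmic factors, this determines the best factor of polynomial-size core sets for all $\ell_p$ balls and for simplices. Our upper bounds are existence results.

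## 1 Introduction

Let $K\subseteq\mathbb R^d$ be a convex body and let $S\subseteq\mathbb R^d$ be finite. We study the quantity

$$v_K(S):=\inf\{(\operatorname{vol}F)^{1/d}: F\supseteq S \text{ is an affine image of }K\}.$$

A ball, a cube and a simplex give the minimum volume enclosing ellipsoid, parallelotope and simplex. These problems arise in optimal design, in the construction of bounding volumes and in hyperspectral unmixing.

We call $X\subseteq S$ an *$\alpha$-core set* if $v_K(S)\le\alpha\,v_K(X)$. Let $\alpha_m(K)$ be the least $\alpha$ such that every finite $S$ has an $\alpha$-core set of at most $m$ points.

For ellipsoids, Kumar and Yıldırım [10] obtained $(1+\epsilon)$-core sets of size $O(d\log d+d/\epsilon)$. Bhaskara, Mahabadi and Vakilian [7] reduced the size to $O(d/\epsilon)$. The definition in [10] also requires a dilate of the optimal body for $X$ to contain $S$. That requirement is stronger than ours, so our lower bounds apply to it as well.

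For other shapes, earlier work in high dimensions concerns translations and dilations. Euclidean balls have core sets of dimension-free size [4]. Panigrahy [14] obtained such core sets for general bodies with an additive error, and Brandenberg and König [8] ruled them out with a multiplicative error. In that setting $d+1$ points always suffice, by Helly's theorem.

With affine maps the problem is no longer convex. Kernels [1] apply to every $K$ but have size exponential in $d$. Coarse approximations of the convex hull [6] give the factor $O(\sqrt d)$ with few points when $K$ is centrally symmetric. Core sets for ellipsoids need not do better. For example, the points $\pm e_i$ determine the smallest ellipsoid around the unit sphere exactly, yet they lose a factor $\sqrt d$ when $K$ is the cross-polytope.

In this paper, we relate $\alpha_m(K)$ to two classical invariants of $K$. The first is the volume ratio $\operatorname{vr}(K)=(\operatorname{vol}K/\operatorname{vol}E)^{1/d}$, where $E$ is the largest ellipsoid in $K$. With $s=\log\operatorname{vr}(K)$, we prove that every convex body satisfies

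$$\log\alpha_m(K)\ge c\min\{s,s^{42}\}-Cd^{-1/5}\qquad\text{for } m\le e^{\sqrt d}.$$

Here and below, $c$ and $C$ are positive absolute constants whose values may change. Thus the theorem of [10] cannot be extended to any family of shapes whose volume ratios stay away from 1.

Some of these shapes nevertheless have good core sets. Suppose that $K$ is the unit ball of a *symmetric norm*, that is, a norm invariant under permutations and sign changes of the coordinates. We define an explicit number $\Lambda(K)$, which equals the cotype 2 constant up to logarithmic factors. For $d\log^Cd\le m\le d^{O(1)}$ we prove

$$\sqrt{\Lambda(K)}\big/\log^{O(1)}d\ \le\ \alpha_m(K)\ \le\ C\Lambda(K)\log^3d .$$

Neither exponent of $\Lambda(K)$ can be improved. For the cross-polytope, this lowers the factor from $\sqrt d$ to $O(\log^3d)$ with a nearly linear number of points.

Several ingredients come from earlier work. The smoothing in Lemma 3.3 follows an idea of Banaszczyk, Litvak, Pajor and Szarek [5], and its iteration is in the spirit of Milman's isomorphic symmetrization [12]. The upper bound uses the sparsification theorem of Jambulapati, Lee, Liu and Sidford [9], a variant of Lewis's position [11], and Maurey's sampling argument [15]. It is modeled on embeddings of subspaces of $L_1$ [16]. Treating a symmetric norm one level set at a time is also a known technique [2].

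Section 2 collects notation and tools. Section 3 treats general bodies and Section 4 treats symmetric norms. Section 5 discusses what remains open. The comparison of $\Lambda(K)$ with cotype is in the Appendix.

## 2 Formulations and Tools

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|T\|_{\rm op}$ for the spectral norm. For a compact convex set $P$, let $h_P$ be its support function and let $r(P):=(\operatorname{vol}P/\operatorname{vol}\mathbb B)^{1/d}$. The vector $\theta$ is uniform on the unit sphere, and $G$ is centered Gaussian with covariance $I/d$. We put $L:=2+\log d$.

**Assumption 2.1** *We have $d\ge2$ and $m\ge d+1$, and the affine hull of $S$ is $\mathbb R^d$.*

In lower bounds we take $S$ to be a sphere or a convex body centered at the origin. This is harmless, because for each $\eta>0$ some finite subset has a convex hull containing $(1-\eta)S$.

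**Lemma 2.1** *Let $\rho(K,K'):=v_K(K')/(\operatorname{vol}K')^{1/d}$. Then $\alpha_m(K)\le\rho(K,K')\,\rho(K',K)\,\alpha_m(K')$.*

**Proof.** Enclosing one body in the other gives $v_K(S)\le\rho(K,K')v_{K'}(S)$ and $v_{K'}(X)\le\rho(K',K)v_K(X)$. ∎

We use the following standard facts (see [3]).

* **Concentration.** Let $f$ be $a$-Lipschitz on the sphere and let $X$ consist of at most $m$ unit vectors. Then some orthogonal $U$ satisfies $f(Ux)\le\mathbb Ef(\theta)+Ca\sqrt{(\log m)/d}$ for all $x\in X$.
* **Urysohn's inequality.** $\mathbb Eh_P(\theta)\ge r(P)$.
* **Sudakov's inequality.** $P$ can be covered by $\exp(Cd\,(\mathbb Eh_P(G))^2/t^2)$ balls of radius $t$.
* **The $MM^*$ estimate.** If $K_0=-K_0$ is a convex body, then some invertible $T$ satisfies $\mathbb E\|T\theta\|_{K_0}=1$ and $\mathbb Eh_{T^{-1}K_0}(\theta)\le CL$.
* **Gaussian comparison.** If $Z_1,Z_2$ are centered Gaussian vectors with $\operatorname{Cov}Z_1\preceq\operatorname{Cov}Z_2$, then $\mathbb Ef(Z_1)\le\mathbb Ef(Z_2)$ for convex $f$.

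Let $H$ be the Huber function, given by $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. It is even and convex, $\sqrt H$ is subadditive, and $H(t)/t^2$ is nonincreasing in $|t|$. The main theorem of [9] specializes as follows.

**Theorem 2.1 ([9])** *Let $F(f)=\sum_i\lambda_iH(\langle f,a_i\rangle)$ be a finite sum with $\lambda_i\ge0$ and $a_i\in\mathbb R^{d+1}$, and let $0<s_0<s_1$. There are weights $\tilde\lambda_i\ge0$, at most $Cd\log^C(2ds_1/s_0)$ of them nonzero, whose sum $\tilde F(f)=\sum_i\tilde\lambda_iH(\langle f,a_i\rangle)$ satisfies $\frac12F(f)\le\tilde F(f)\le2F(f)$ whenever $s_0\le F(f)\le s_1$.*

## 3 Core Sets for General Bodies

Throughout this section, the largest ellipsoid in $K$ is $\mathbb B$. Then $\operatorname{vr}(K)=r(K)$, and $K\subseteq d\,\mathbb B$ by John's theorem. The gauge $\|\cdot\|_K$ is sublinear and is at most $|\cdot|$. Maximality of $\mathbb B$ gives

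$$v_K(\mathbb B)=(\operatorname{vol}K)^{1/d}.\tag{1}$$

The hard input is the unit sphere. In Section 3.1, we reduce the problem to finding a large ellipsoid most of whose boundary lies in $K$. Section 3.2 gives two ways of finding one, and Section 3.3 shows that one of them always succeeds.

### 3.1 Rotating a Small Subset

**Lemma 3.1** *For every $z\in\mathbb R^d$ and every invertible $T$,*

$$\alpha_m(K)\ge\frac{|\det T|^{1/d}}{\mathbb E\|z+T\theta\|_K+C\|T\|_{\rm op}\sqrt{(\log m)/d}} .$$

*The same holds with $G$ in place of $\theta$.*

**Proof.** Let $a$ be the denominator and let $X$ consist of at most $m$ unit vectors. The function $x\mapsto\|z+Tx\|_K$ is $\|T\|_{\rm op}$-Lipschitz. By concentration, $z+TUX\subseteq aK$ for some orthogonal $U$. Hence $v_K(X)\le a|\det T|^{-1/d}(\operatorname{vol}K)^{1/d}$, and we compare with (1).

For the last assertion, write $G=|G|\theta$ and use $\mathbb E\big||G|-1\big|\le\sqrt{2/d}$. ∎

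### 3.2 Short Pieces and Long Directions

We first use a piece of $K$ that has small diameter and more volume than $\mathbb B$.

**Lemma 3.2** *Let $P\subseteq K$ be a convex body with diameter at most $R$ and $r(P)\ge1+\delta$, where $\delta>0$. Then $\mathbb E\|z+\theta\|_K\le1-\delta^2/(2R^2)$ for some $z$.*

**Proof.** Fix $p\in P$, and let $y=y(\theta)$ maximize $\langle y,\theta\rangle$ over $P-p$. Then $|y|\le R$, and $\mathbb E\langle y,\theta\rangle\ge1+\delta$ by Urysohn's inequality. For $t>0$ we have $tp+\theta=t(p+y)+(\theta-ty)$. Therefore

$$\|tp+\theta\|_K\le t+|\theta-ty|\le t+1-t\langle y,\theta\rangle+t^2R^2/2 .$$

Take expectations, and set $t=\delta/R^2$ and $z=tp$. ∎

The next lemma reduces the diameter of a piece. Any substantial loss of volume is compensated by directions in which a long Gaussian vector fits into $K$.

**Lemma 3.3** *Let $P\subseteq K$ be a convex body with diameter at most $R$, where $R\ge C$. There are an orthogonal projection $\Pi$ of some rank $k\ge0$, a point $z$, and a convex body $P'\subseteq P$ of diameter at most $R^{0.9}$ such that*

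$$\mathbb E\|z+R^{0.1}\Pi G\|_K\le2,\qquad \operatorname{vol}P\le R^{2k}\exp(CdR^{-0.4})\operatorname{vol}P'.$$

**Proof.** Put $\gamma=R^{0.6}$ and $\Psi(W)=\mathbb Eh_P(WG)\ge0$. Let $W$ minimize

$$d\,\Psi(W)-\gamma\log\det W$$

over symmetric matrices with $0\prec W\preceq I$. The minimum exists because the objective tends to infinity as $\det W\to0$. Let $V$ be the span of the eigenvectors of $W$ with eigenvalue less than 1, and let $k=\dim V$. Define

$$Y=\nabla h_P(WG)\in P,\qquad A=d\,\mathbb E[YG^T].$$

The gradient exists almost surely.

For small $t>0$, the matrices $(1-t)W$ and $W+tuu^T$ are feasible for every unit vector $u\in V$. Differentiating at $t=0$ gives

$$\Psi(W)\le\gamma,\qquad u^TAu\ge\gamma\,u^TW^{-1}u\ge\gamma .\tag{2}$$

*The smaller piece.* Let $Q$ be the orthogonal projection onto $V^\perp$. Since $Q\preceq W^2$, Gaussian comparison and (2) give $\mathbb Eh_{QP}(G)\le\gamma$. By Sudakov's inequality, $QP$ is covered by $\exp(CdR^{-0.4})$ balls of radius $R^{0.8}$. The set $(I-Q)P$ lies in a $k$-dimensional ball of radius $R$, so it is covered by $(3R)^k\le R^{2k}$ unit balls.

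The products of balls from the two covers are convex, cover $P$, and have diameter at most $2\sqrt{R^{1.6}+1}\le R^{0.9}$. Among their intersections with $P$, let $P'$ have the largest volume.

*The long directions.* Let $z=\mathbb EY$. The Hermite expansion of $Y$ has the form $Y=z+AG+Z$, where $Z$ contains only terms of degree at least two. Also $\mathbb E|Z|^2\le\mathbb E|Y-z|^2\le R^2$.

Put $\beta=R^{-1/2}$, let $G'$ be an independent copy of $G$, and define

$$(\mathcal UY)(G)=\mathbb E_{G'}\,Y\big(\beta G+\sqrt{1-\beta^2}\,G'\big).$$

The operator $\mathcal U$ multiplies terms of degree $j$ by $\beta^j$. Thus $\mathcal UY=z+\beta AG+\mathcal UZ$, with $\mathbb E|\mathcal UZ|\le\beta^2R=1$. Since $\mathcal UY\in P\subseteq K$ by convexity, we obtain $\mathbb E\|z+\beta AG\|_K\le2$.

By (2), $|A^Tu|\ge\gamma$ for all unit vectors $u\in V$. Hence $AA^T\succeq\gamma^2\Pi$ for some orthogonal projection $\Pi$ of rank $k$. As $\beta\gamma=R^{0.1}$, Gaussian comparison completes the proof. ∎

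### 3.3 Lower Bounds from the Volume Ratio

**Theorem 3.1** *Let $K\subseteq\mathbb R^d$ be any convex body, let $s=\log\operatorname{vr}(K)$, and let $m\le e^{\sqrt d}$. Then*

$$\log\alpha_m(K)\ge c\min\{s,s^{42}\}-Cd^{-1/5}.$$

*In particular, if $\alpha_m(K)\le1+\epsilon\le2$, then $\operatorname{vr}(K)\le1+C(\epsilon+d^{-1/5})^{1/42}$.*

**Proof.** Assume $s>0$. Put $\sigma=\min\{s,1\}$ and $R_*=(C_1/\sigma)^{20}$, where $C_1$ is a large constant. Let $R_0=2d$ and $R_{j+1}=R_j^{0.9}$, and let $J$ be the first index with $R_J<R_*$.

Start from $P_0=K$ and apply Lemma 3.3 for $j=0,\dots,J-1$. This yields $\Pi_j,k_j,z_j$ and $P_{j+1}$. Define

$$\tau=\sum_{j<J}R_j^{-0.05},\qquad \ell=\frac1d\sum_{j<J}k_j\log R_j .$$

Successive terms of $\tau$ at least double, so $\tau\le2R_*^{-0.05}=2\sigma/C_1$. The volume estimates of Lemma 3.3 give

$$s\le\log r(P_J)+2\ell+C\tau\le\log r(P_J)+2\ell+s/4.\tag{3}$$

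Suppose first that $\ell<s/8$. Then (3) gives $r(P_J)\ge1+s/2$, and $P_J$ has diameter at most $R_*$. Lemma 3.2 and Lemma 3.1 with $T=I$ yield

$$\log\alpha_m(K)\ge\frac{s^2}{8R_*^2}-Cd^{-1/4}\ge cs^2\sigma^{40}-Cd^{-1/4}.$$

Suppose now that $\ell\ge s/8$. Set

$$T=I+\sum_{j<J}R_j^{0.05}\Pi_j,\qquad z=\sum_{j<J}R_j^{-0.05}z_j .$$

Then $\|T\|_{\rm op}\le Cd^{0.05}$. Moreover,

$$z+TG=G+\sum_{j<J}R_j^{-0.05}\big(z_j+R_j^{0.1}\Pi_jG\big),$$

so $\mathbb E\|z+TG\|_K\le1+2\tau$.

The $i$th largest eigenvalue $t_i$ of $T$ is at least 1, and it is at least $R_j^{0.05}$ whenever $k_j\ge i$. The numbers $\log R_j$ form a geometric sequence with ratio $0.9$, so any sum of them is at most ten times its largest term. Hence

$$\log t_i\ge\frac1{200}\sum_{j:\,k_j\ge i}\log R_j .$$

Summing over $i$ gives $\log\det T\ge d\ell/200$. Lemma 3.1 now yields

$$\log\alpha_m(K)\ge s/1600-2\tau-Cd^{-1/5}\ge s/3200-Cd^{-1/5},$$

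provided $C_1$ is large enough. Together the two cases prove the theorem. ∎

When the volume ratio is large, a direct argument recovers almost all of it.

**Theorem 3.2** *Every convex body satisfies $\alpha_m(K)\ge c\operatorname{vr}(K)/(L\sqrt{\log m})$.*

**Proof.** Let $z$ be the centroid of $K$ and put $K_0=(K-z)\cap(z-K)$. Then $r(K_0)\ge r(K)/2$ by [13]. Choose $T$ by the $MM^*$ estimate. Urysohn's inequality gives $|\det T|^{1/d}\ge c\,r(K)/L$.

A norm with mean 1 on the sphere is $C\sqrt d$-Lipschitz. By concentration, any set $X$ of at most $m$ unit vectors satisfies $TUX\subseteq C\sqrt{\log m}\,(K-z)$ for some orthogonal $U$. Compare with (1). ∎

## 4 Core Sets for Symmetric Norms

Now let $K$ be the unit ball of a symmetric norm $\|\cdot\|$ with $\|e_1\|=1$. Define

$$\varphi(k):=\|e_1+\dots+e_k\|,\qquad \Lambda=\Lambda(K):=\max_{1\le j\le k\le d}\frac{\varphi(j)}{\varphi(k)}\sqrt{\frac kj}.$$

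We set $\varphi(k)=\varphi(d)$ for $k>d$. The function $\varphi$ is nondecreasing and subadditive, and $1\le\Lambda\le\sqrt d$. Averaging over the permutations of a set $I$ of coordinates shows that

$$\sum_{i\in I}|y_i|\le\frac{|I|}{\varphi(|I|)}\|y\|.\tag{4}$$

It follows that $k/\varphi(k)$ is nondecreasing, and that the $i$th largest absolute entry of $y$ is at most $\|y\|/\varphi(i)$.

It is convenient to remove translations. Put

$$w(S):=\inf_{|\det T|=1}\ \max_{x\in S}\|Tx\|.$$

If $0\in S\subseteq z+AK$, then $S\subseteq2AK$. Consequently,

$$\tfrac12w(S)\le v_K(S)/(\operatorname{vol}K)^{1/d}\le w(S),\tag{5}$$

where only the first inequality needs $0\in S$.

In Section 4.1, we show that if every small subset of $S$ fits into $K$, then a family of maps fits all of $S$ on average. Section 4.2 builds a single map from the rows of this family. Section 4.3 constructs a hard input, and Section 4.4 combines the results.

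### 4.1 From Small Subsets to a Family of Maps

Let $\mathcal D$ be the set of powers of two in $[1,d]$. For $k\in\mathcal D$ put

$$\delta_k:=\Lambda/\varphi(k),\qquad \Phi_k(y):=\frac1k\sum_{i=1}^dH(y_i/\delta_k).$$

**Lemma 4.1** *If $\|y\|\le1$, then $\Phi_k(y)\le L$ for all $k\in\mathcal D$.*

**Proof.** By (4) and $H(t)\le2|t|$, the $k$ largest entries contribute at most $2k$ to the sum. For $i>k$, the $i$th largest entry contributes at most $\varphi(k)^2/(\Lambda^2\varphi(i)^2)\le k/i$. ∎

**Lemma 4.2** *There is $m_0\le CdL^C$ with the following property. Suppose that $S$ is finite and that $w(X)<1$ for all $X\subseteq S$ with $|X|\le m_0$. Then there are $M\le d^C$ matrices $T_1,\dots,T_M$ of determinant $\pm1$ such that*

$$\frac1M\sum_{a=1}^M\Phi_k(T_ax)\le7L\qquad(x\in S,\ k\in\mathcal D).\tag{6}$$

**Proof.** Choose $b_1,\dots,b_d\in S$ with the largest absolute determinant. By Cramer's rule, all points of $S$ have coordinates in $[-1,1]$ in this basis. Let $\mathcal T$ be the set of matrices $T$ with $|\det T|=1$ and $\|Tb_i\|\le1$ for all $i$.

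We first claim that for any probability distributions $\lambda^k$ on $S$, one for each $k\in\mathcal D$, some $T\in\mathcal T$ satisfies

$$\sum_x\lambda^k_x\,\Phi_k(Tx)\le5L\qquad(k\in\mathcal D).\tag{7}$$

For each $k$, apply Theorem 2.1 to the vectors $(x/\delta_k,1)$ with weights $\lambda_x^k/k$, taking $s_0=1/d$ and $s_1=8L$. Write the new weights as $\tilde\lambda^k_x/k$. Evaluating at $(0,1)$, where the original sum equals $1/k$, shows that $\sum_x\tilde\lambda^k_x\le2$. Let $F_k(f)$ and $\tilde F_k(f)$ denote the two sums at $(f,0)$.

Let $X$ consist of the basis and the supports of all the $\tilde\lambda^k$. The resulting bound on $|X|$ defines $m_0$. By hypothesis, some $T\in\mathcal T$ maps $X$ into $K$. By Lemma 4.1, its rows $f_1,\dots,f_d$ satisfy $\sum_i\tilde F_k(f_i)\le2L$.

No row has $F_k(f_i)>8L$. Otherwise we could scale it down until $F_k=8L$ and conclude that $\tilde F_k(f_i)\ge4L$. Hence $F_k(f_i)\le2\tilde F_k(f_i)+1/d$ for every $i$. Summing over $i$ proves (7).

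Consider the convex hull of the vectors $(\Phi_k(Tx))_{x,k}$ with $T\in\mathcal T$. It contains a vector all of whose coordinates are less than $6L$, since otherwise a separating hyperplane would contradict (7). Thus some distribution on $\mathcal T$ satisfies $\mathbb E\,\Phi_k(Tx)<6L$ for all $x$ and $k$.

For $T\in\mathcal T$, the function $x\mapsto\Phi_k(Tx)$ is at most $d^2L$ on $S$. It is also $2d^2$-Lipschitz with respect to the maximum norm in the basis $(b_i)$. In that norm, $S$ has a $1/(8d^2)$-net of size $e^{CdL}$. Hoeffding's inequality and a union bound over the net show that $d^C$ independent samples satisfy (6) with positive probability. ∎

### 4.2 From a Family of Maps to One Map

We need a sampling estimate that holds for all vectors at once.

**Lemma 4.3** *Let $\nu$ be a measure supported on at most $d^C$ points of $\mathbb B$, with total mass $\kappa\le7d/3$ and $\int ff^Td\nu=I$. There is a matrix $T$ with rows in the support of $\nu$ and $|\det T|\ge4^{-d}$ that has the following property. For every integer $q\ge1$ and every $u$ with $\int H(\langle f,u\rangle)\,d\nu\le q$, at most $CLq$ entries of $Tu$ exceed 3 in absolute value.*

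**Proof.** Let $\mathcal R$ consist of the support of $\nu$, its negative, and $0$. Fix $q$ and $u$ as in the statement. We have $u=\int\langle f,u\rangle f\,d\nu$. Split this integral as $u_1+u_2$, where $u_1$ is the part with $|\langle f,u\rangle|>1$. Then $u_1\in q\operatorname{conv}\mathcal R$. The Cauchy–Schwarz inequality and $\int ff^Td\nu=I$ give $|u_2|^2\le q$.

Let $u'$ be a sum of $q$ independent random elements of $\mathcal R$, each with mean $u_1/q$. Then $\mathbb E|u-u'|^2\le2q$. Fix an outcome with $|u-u'|^2\le2q$.

While some $f\in\mathcal R$ has $\langle f,u-u'\rangle>1$, add $f$ to $u'$. Each step decreases $|u-u'|^2$ by more than 1. We end with a sum $u'$ of at most $3q$ elements of $\mathcal R$ such that $|\langle f,u-u'\rangle|\le1$ on $\mathcal R$. On the support of $\nu$, it follows that

$$\{f:|\langle f,u\rangle|>3\}\subseteq\{f:|\langle f,u'\rangle|>2\}\subseteq\{f:|\langle f,u\rangle|>1\}.$$

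The middle set has measure at most $q$. As $u$ varies, there are at most $|\mathcal R|^{3q}\le e^{CLq}$ such sets.

Draw $N=\lceil CdL\rceil$ independent rows from $\nu/\kappa$. Taking traces shows that $\kappa\ge d$, so the number of rows in any one of these sets is binomial with mean $O(Lq)$. Apply Chernoff's bound and a union bound over the sets and over $q$. With probability at least $3/4$, every such count is $O(Lq)$.

The matrix Chernoff bound [17] shows that the sampled rows satisfy $\sum ff^T\succeq(N/2\kappa)I$, except with probability at most $de^{-N/(8\kappa)}\le1/4$. Fix a sample with both properties. By the Cauchy–Binet formula, some $d$ of its rows have squared determinant at least

$$\Big(\frac N{2\kappa}\Big)^d\Big/\binom Nd\ge\Big(\frac d{2e\kappa}\Big)^d\ge13^{-d}.$$

These rows form $T$. ∎

**Lemma 4.4** *Under the hypothesis of Lemma 4.2, $w(S)\le C\Lambda L^3$.*

**Proof.** Let $\mu$ give mass $1/M$ to each row of each $T_a$. Choose $A$ to minimize $\int H(|Af|)\,d\mu$ subject to $\det A=1$. The minimum exists because the rows span $\mathbb R^d$. Replace each row $f$ by $Af$ and each point $x$ by $A^{-T}x$. This preserves (6), the determinants and $w(S)$. The first-order optimality condition now reads

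$$\int\min\{1,|f|^{-1}\}\,ff^T\,d\mu=\zeta I$$

for some scalar $\zeta$. By the Hadamard and arithmetic-geometric mean inequalities, the row lengths of each $T_a$ sum to at least $d$. Since $\min\{t^2,t\}\ge t-1/4$, taking traces gives $\zeta\ge3/4$.

Define $\nu$ by moving each atom $f$ of $\mu$ to $f/\max\{1,|f|\}$ and multiplying its mass by $\max\{1,|f|\}/\zeta$. Then $\nu$ is supported in $\mathbb B$ and $\int ff^Td\nu=I$. Its total mass is at most $(d+\zeta d)/\zeta\le7d/3$.

Convexity gives $\lambda H(t/\lambda)\le H(t)$ for $\lambda\ge1$. Hence (6) implies

$$\int H(\langle f,x\rangle/\delta_k)\,d\nu\le10Lk\qquad(x\in S,\ k\in\mathcal D).\tag{8}$$

Take $T$ from Lemma 4.3 and fix $x\in S$. For each $k\in\mathcal D$, at most $CL^2k$ entries of $Tx$ exceed $3\delta_k$ in absolute value. We group the entries by absolute value.

* Those in $(3\delta_{2k},3\delta_k]$, where $k,2k\in\mathcal D$, form a vector of norm at most $3\delta_k\varphi(\lceil CL^2\rceil k)\le C\Lambda L^2$. There are $O(L)$ such groups.
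* Those at most $3\delta_k$, where $k=\max\mathcal D>d/2$, form a vector of norm at most $6\Lambda$.
* There are at most $CL^2$ entries above $3\delta_1$, and each is at most $|x|$.

To bound the last group, recall that $H(t)/t^2$ is nonincreasing. This gives $\int H(\langle f,u\rangle)\,d\nu\ge H(|u|)$ for all $u$. Thus (8) with $k=1$ yields $|x|\le10L\Lambda$.

Altogether $\|Tx\|\le C\Lambda L^3$. Scaling $T$ to determinant $\pm1$ costs a factor of at most 4. ∎

### 4.3 A Hard Input

The sphere is not always a hard input. For example, the norm $\max\{\|y\|_\infty,\|y\|_1/\sqrt d\}$ has bounded volume ratio, although $\Lambda$ is of order $d^{1/4}$. We therefore use an input that is round only within blocks of coordinates.

Take a pair that attains $\Lambda$, and round the larger index down to a multiple of the smaller one. This gives integers $j$, $b$ and $k=jb\le d$ with

$$\sqrt b\,\varphi(j)/\varphi(k)\ge\Lambda/\sqrt2 .\tag{9}$$

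Partition the coordinates into $\lfloor d/b\rfloor$ blocks of sizes between $b$ and $2b$. For a coordinate $i$ in the block $D$, put $\bar x_i=|x_D|/\sqrt{|D|}$. Let

$$S=\{x:\|\bar x\|\le1\}.$$

**Lemma 4.5** *Every $X\subseteq S$ with $|X|\le m$ has $w(X)\le C\sqrt{\log m}$, whereas $w(S)\ge c\sqrt\Lambda/L^2$.*

**Proof.** Let $U$ act on each block by an independent uniform orthogonal map. Then $\Pr(|(Ux)_i|>t\bar x_i)\le2e^{-t^2/2}$. A union bound over $x\in X$ and $i$ proves the first assertion.

For the second, let $|\det T|=1$ and put $\omega=\max_{x\in S}\|Tx\|$. We may assume that $\omega\le d$. Testing on coordinate vectors then gives $\|T\|_{\rm op}\le d^{5/2}$.

*Step 1: a graph inside $T$.* Maximize $g=\sum_{i,l}p_{il}$ subject to $0\le p_{il}\le T_{il}^2$ and to all row and column sums being at most 1. By the max-flow min-cut theorem, one can delete at most $g$ rows and columns in total so that the remaining squared entries sum to at most $g$. Thus $T$ is the sum of a matrix of rank at most $g$ and a matrix of squared Frobenius norm at most $g$.

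If $g\le d/4$, then the smallest $d-\lfloor g\rfloor$ singular values of $T$ have mean square at most $1/3$. This gives $1\le d^{5g/2}\,3^{-3d/8}$. In all cases, therefore, $g\ge cd/L$.

Put $p_{iD}=\sum_{l\in D}p_{il}$, and let $T_{iD}$ be the restriction of row $i$ to the block $D$. The values $p_{iD}$ below $g/(2d^2)$ sum to at most $g/2$. The others fall into $O(L)$ intervals $(1/(2h),1/h]$, where $h$ is a power of two. Choose an interval of largest total weight, and join $i$ to $D$ when $p_{iD}$ lies in it. The resulting bipartite graph has these properties:

* it has at least $chd/L^2$ edges;
* rows have degree at most $2h$, and blocks have degree at most $4hb$;
* $|T_{iD}|^2\ge1/(2h)$ on every edge.

*Step 2: two tests.* Let $I$ be a nonempty set of rows and $J$ a nonempty set of blocks. If $x$ is supported on the blocks in $J$ and $|x_D|\le\sqrt{|D|}$, then (4) gives

$$\sum_{i\in I}|(Tx)_i|\le\Gamma(I,J):=\omega\,\varphi(2b|J|)\,\frac{|I|}{\varphi(|I|)} .$$

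First let the entries of $x$ on these blocks be random signs. Next choose random signs $\varepsilon_i$, and let $x_D$ have length $\sqrt b$ in the direction of $\sum_{i\in I}\varepsilon_iT_{iD}$. Khintchine's inequality, for scalars and for Euclidean vectors respectively, yields

$$\sum_{i\in I}\Big(\sum_{D\in J}|T_{iD}|^2\Big)^{1/2}\le C\,\Gamma(I,J),\tag{10}$$

$$\sqrt b\sum_{D\in J}\Big(\sum_{i\in I}|T_{iD}|^2\Big)^{1/2}\le C\,\Gamma(I,J).\tag{11}$$

*Step 3: choosing the sets.* Put $n_0=\min\{hk,d\}$. A hypergeometric variable $Z$ satisfies $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. Hölder's inequality then gives

$$\mathbb E\sqrt Z\ge\mathbb EZ\big/\sqrt{1+\mathbb EZ}.\tag{12}$$

Let $J$ be a uniformly random set of $j$ blocks, and let $Z_i$ be the number of neighbors of row $i$ in $J$. Then $\mathbb EZ_i\le4hk/d$ and $\sum_i\mathbb EZ_i\ge chk/L^2$. By (12), some $J$ has

$$\sum_i\sqrt{Z_i/(2h)}\ge c\sqrt{kn_0}/L^2 .$$

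Its neighborhood $I$ has at most $4n_0$ rows. Hence (10) gives

$$\sqrt{kn_0}\le CL^2\,\omega\,\varphi(k)\,n_0/\varphi(n_0).\tag{13}$$

Now let $I$ be a uniformly random set of $j$ rows, and let $Z_D$ be the number of neighbors of the block $D$ in $I$. Then $\mathbb EZ_D\le4hk/d$ and $\sum_D\mathbb EZ_D\ge chk/(bL^2)$. The neighborhood $J$ of $I$ has at most $2hj$ blocks, so $\varphi(2b|J|)\le4\varphi(n_0)$. In the same way, (11) and (12) give

$$\sqrt{kn_0/b}\le CL^2\,\omega\,\varphi(n_0)\,j/\varphi(j).\tag{14}$$

When we multiply (13) and (14), both $n_0$ and $\varphi(n_0)$ cancel. We obtain

$$\omega^2\ge c\sqrt b\,\varphi(j)\big/\big(\varphi(k)L^4\big),$$

and (9) completes the proof. ∎

### 4.4 Core Set Size and Approximation Factor

**Theorem 4.1** *Let $K$ be the unit ball of a symmetric norm on $\mathbb R^d$. Every finite set has a $C\Lambda(K)L^3$-core set of size at most $CdL^C$. Conversely, for every $m$,*

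$$\alpha_m(K)\ge\frac{c\sqrt{\Lambda(K)}}{L^2\sqrt{\log m}} .$$

**Proof.** Translate $S$ so that $0\in S$. Let $X$ maximize $w(X)$ among the subsets of size at most $m_0$, and scale so that $w(X)=1/2$. Lemma 4.4 gives $w(S)\le C\Lambda L^3$. By (5), $X\cup\{0\}$ is the required core set. The lower bound follows from Lemma 4.5 and (5). ∎

Lemma A.1 in the Appendix turns this theorem into a characterization.

**Corollary 4.1** *For a sequence of symmetric norms, one on each $\mathbb R^d$, the following are equivalent.*

1. *Core sets of size $d^{O(1)}$ with factor $\log^{O(1)}d$ always exist.*
2. *Core sets of size $d\log^{O(1)}d$ with factor $\log^{O(1)}d$ always exist.*
3. *The cotype 2 constants are $\log^{O(1)}d$.*

**Corollary 4.2** *Let $CdL^C\le m\le d^{O(1)}$. Up to factors $\log^{O(1)}d$, the value of $\alpha_m(K)$ is as follows.*

| $K$ | $\alpha_m(K)$ |
|---|---|
| $\ell_p$ ball, $1\le p\le2$ | $1$ |
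| $\ell_p$ ball, $2\le p\le\infty$ | $d^{1/2-1/p}$ |
| simplex | $\sqrt d$ |

**Proof.** The $\ell_p$ ball $B_p$ has $\Lambda(B_p)=\max\{1,d^{1/2-1/p}\}$, and its volume ratio has the same order. The simplex $\Delta$ has volume ratio of order $\sqrt d$. Theorems 3.2 and 4.1 therefore give everything except the upper bound for $\Delta$.

The standard simplex lies in $B_1$, so $\rho(B_1,\Delta)\le2$. The discrete cosine matrix is orthogonal and has entries at most $\sqrt{2/d}$ in absolute value. It maps $B_1$ into a cube of side $a=\sqrt{8/d}$, and this cube lies in a simplex of volume $(da)^d/d!$. Hence $\rho(\Delta,B_1)\le C\sqrt d$. Now apply Lemma 2.1. ∎

**Remark 4.1** Both exponents of $\Lambda$ in Theorem 4.1 are best possible. For the upper bound, this follows from the case $p>2$ of Corollary 4.2.

For the lower bound, fix $1\le p<2$, put $\eta=1/p-1/2$, and let $d$ be a power of two. The norm $\|y\|=\max\{\|y\|_\infty,d^{-2\eta}\|y\|_p\}$ has $\Lambda$ of order $d^{p\eta}$. An orthogonal Hadamard matrix $U$ satisfies $\|Uy\|\le d^{-\eta}\|y\|_p$. So the function $w$ of this norm lies between $d^{-2\eta}$ and $d^{-\eta}$ times that of $\ell_p$. The core sets for $B_p$ therefore give the factor $O(d^\eta L^3)=O(\Lambda^{1/p}L^3)$, and $1/p$ can be arbitrarily close to $1/2$.

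## 5 Discussion

We have identified two obstructions to small core sets under affine maps. For every convex shape, a volume ratio bounded away from 1 rules out factors arbitrarily close to 1. For symmetric norms, cotype 2 decides whether a polylogarithmic factor is possible.

Theorem 3.1 gives a necessary condition only. A partial converse follows from Lemma 2.1 and [7]: if both the inscribed and the circumscribed ellipsoid of $K$ have volume radius $(1+o(1))r(K)$, then $O(d/\epsilon)$ points give the factor $1+\epsilon+o(1)$. We do not settle the case in which only the inscribed ellipsoid is close.

For the cross-polytope, Lemma 3.1 with $T=I$ gives $\alpha_m\ge\sqrt{\pi/2}-o(1)$ when $m\le e^{\sqrt d}$. We do not know whether polynomially many points achieve a constant factor. We also do not know whether the upper bound extends to the unit ball of the nuclear norm, since our proof relies on exchanging rows between different maps.

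Finally, the core sets of Theorem 4.1 preserve the optimal volume, but a dilate of their optimal body need not contain the input. Their construction uses solutions of nonconvex subproblems. Finding them in polynomial time remains open.

## Appendix

The cotype 2 constant $C_2(K)$ is the least number such that

$$\Big(\sum_a\|y_a\|^2\Big)^{1/2}\le C_2(K)\,\Big(\mathbb E\Big\|\sum_a\varepsilon_ay_a\Big\|^2\Big)^{1/2}$$

for all finite families of vectors $y_a$, where the $\varepsilon_a$ are independent random signs.

**Lemma A.1** *Every symmetric norm satisfies $\Lambda/\sqrt2\le C_2(K)\le C\Lambda L^{5/2}$.*

**Proof.** For the first inequality, take the indicator vectors of $b$ disjoint sets of size $j$ and use (9).

For the second, let $N_k$ be the norm with unit ball $\{\Phi_k\le1\}$. Lemma 4.1 and convexity give $N_k(y)\le L\|y\|$. Conversely, suppose that $N_k(y)\le1$ for all $k\in\mathcal D$. Then no entry of $y$ exceeds $\delta_1$ in absolute value, and at most $k$ entries exceed $\delta_k$. Grouping the entries as in Lemma 4.4 gives $\|y\|\le C\Lambda L$. Hence $\|y\|\le C\Lambda L\max_kN_k(y)$ for all $y$.

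The function $t\mapsto H(\sqrt t)$ is concave. So the homogeneous function $u\mapsto N_k(\sqrt u)^2$ on $\mathbb R^d_+$ has convex superlevel sets and is superadditive. With squares and roots taken coordinatewise, the Khintchine and Jensen inequalities then give

$$\Big(\sum_aN_k(y_a)^2\Big)^{1/2}\le N_k\Big(\big(\textstyle\sum_ay_a^2\big)^{1/2}\Big)\le\sqrt2\,\mathbb EN_k\Big(\sum_a\varepsilon_ay_a\Big)\le\sqrt2\,L\,\mathbb E\Big\|\sum_a\varepsilon_ay_a\Big\| .$$

Squaring and summing over the $O(L)$ values of $k$ proves the bound. ∎
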